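\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\op}{\mathrm{op}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\KS}{\mathrm{KS}}

\title{Random currents, robust reconstruction and the\\ Kesten--Stigum threshold beyond trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of guessing one label of a ferromagnetic Ising model, with zero field and free boundary, from labels that are far away. On a $d$-ary tree with edge correlation $\theta$, this is possible if and only if $d\theta^2>1$, and the threshold does not move when the distant labels are noisy. We extend this theorem to every Cayley graph of an acylindrically hyperbolic group, and to the regular tessellations of the hyperbolic plane. On these graphs, reconstruction is possible if and only if the sum of the squared correlations over a sphere has exponential growth rate larger than one. In that case a linear estimator succeeds from noisy labels outside any ball. Otherwise, including at the critical temperature of this transition, the free Gibbs measure is extremal. The main tool holds on every graph: the $\chi^2$ information that a set of labels carries about the root is at most the probability that a double random current joins the two. It also gives the weak recovery threshold of two-community hypergraph block models of any arity whose affinity is that of an Ising ferromagnet.
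\end{abstract}

\section{Introduction}

\subsection{Reconstruction on trees and on graphs with cycles}

Give the root of a tree a random label $+$ or $-$, and pass the label down each edge through a symmetric channel with correlation $\theta$. The reconstruction problem asks whether distant labels say anything about the root. On the $d$-ary tree, the work of Kesten and Stigum~\cite{KS} shows that a majority vote succeeds if $d\theta^2>1$. Bleher, Ruiz and Zagrebnov~\cite{BRZ} proved that nothing succeeds if $d\theta^2\le1$. Ioffe~\cite{Io}, Evans, Kenyon, Peres and Schulman~\cite{EKPS}, and Pemantle and Peres~\cite{PP} treated general trees.

This threshold is stable under noise. Janson and Mossel~\cite{JM} showed that corrupting the observed labels does not move it. Mossel, Neeman and Sly~\cite{MNS} showed that on regular and Poisson trees with $d\theta^2$ large, the corruption does not even change the optimal accuracy, and they deduced an optimal algorithm for the sparse block model. Yu and Polyanskiy~\cite{YP} removed the assumption that $d\theta^2$ is large.

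The labels above form the free Ising model on the tree, so the same questions make sense on any graph. The proofs do not carry over, because they use recursions over subtrees that are independent given their parent. Evans et al.\ asked how their basic information inequality might extend to graphs with cycles. Extensions are known for synchronization models, in which the labels are independent and the edges are observed~\cite{AB,PW}, but not, to our knowledge, for the Ising model itself.

On amenable transitive graphs, the free measure is a mixture of the plus and minus measures~\cite{Ra}, so reconstruction begins exactly when the spontaneous magnetization appears. Nonamenable graphs behave more like trees. On hyperbolic lattices and on products of trees with $\mathbb Z$, there are many Gibbs measures, and the free measure need not be such a mixture~\cite{SS,NW,Wu}. We do not know of a one-ended nonamenable graph whose reconstruction threshold has been identified.

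\subsection{Our results: The Kesten--Stigum criterion with cycles}

On a tree, $(d\theta^2)^n$ is the sum of the squared correlations between the root and the vertices at distance $n$. This form of the criterion survives. Informally, our main result is as follows.

\begin{theorem}\label{thm:intro}
Consider the free ferromagnetic Ising model, with zero field and constant coupling, on a Cayley graph of a finitely generated acylindrically hyperbolic group. Let $\lambda$ be the exponential growth rate of $\sum_{|v|=n}\langle\sigma_\rho\sigma_v\rangle^2$. If $\lambda>1$, then a linear estimator guesses $\sigma_\rho$ better than chance from arbitrarily distant labels, each flipped independently with any fixed probability below $1/2$. If $\lambda\le1$, then no estimator does so, even without noise, and the free measure is extremal.
\end{theorem}

These groups include all nonelementary Gromov hyperbolic groups, all nontrivial free products except the infinite dihedral group, mapping class groups of closed orientable surfaces of positive genus, and $\mathrm{Out}(F_n)$ for $n\ge2$; see~\cite{Os}. The precise statement, Theorem~\ref{thm:main}, also covers regular tessellations of the hyperbolic plane. No assumption on degree, girth or temperature is needed.

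The impossibility half rests on an identity that holds on every finite graph (Theorem~\ref{thm:identity}). It compares information with connectivity in the double random current. It gives a proof without recursion even for trees. It also applies to block models whose neighborhoods are built from ferromagnetic pieces of any size (Theorem~\ref{thm:block}).

We should say what we do not prove. Our results are about thresholds. We show that noise does not change the accuracy of the best \emph{linear} estimator on any graph of bounded degree. We do not show this for the best estimator, which would be the full analogue of~\cite{MNS,YP}. Also, our robust estimator reads noisy labels anywhere outside a ball, rather than on a single sphere.

\subsection{The three main objects}

The proof compares three quantities.
\begin{itemize}
\item The \emph{information} $x$ measures how well the root can be estimated from distant labels.
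\item The \emph{linear information} $x_{\lin}$ is the same quantity for linear estimators. It depends only on the two-point function, and it is insensitive to noise.
\item The \emph{double current} is a dependent percolation in which $u$ and $v$ are joined with probability $\langle\sigma_u\sigma_v\rangle^2$. On a tree it is independent percolation with parameter $\theta^2$.
\end{itemize}
We show that on every graph, $x$ lies between $x_{\lin}$ and the probability that the root is in an infinite cluster. We then use negative curvature to show that if the lower bound vanishes, so does the upper bound.

\section{Definitions and main results}

\subsection{The Ising model}

Graphs are simple and locally finite. Each edge has a coupling $J_e\in(0,\infty)$, and $\theta_e=\tanh J_e$. For $e=uv$ we write $\sigma_e=\sigma_u\sigma_v$.

\begin{definition}[Free Ising model]
If $G=(V,E)$ is finite, let
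\[
\mu_G(\sigma)=\frac1{Z_G}\prod_{e\in E}(1+\theta_e\sigma_e),\qquad \sigma\in\{\pm1\}^V .
\]
If $G$ is infinite, let $\mu_G$ be the weak limit of these measures along finite subgraphs increasing to $G$.
\end{definition}

We write $\E$ or $\langle\cdot\rangle$ for expectation. We use Griffiths' inequalities: correlations are nonnegative, they increase with the couplings, and
\begin{equation}\label{eq:griffiths}
\langle\sigma_u\sigma_w\rangle\ge\langle\sigma_u\sigma_v\rangle\langle\sigma_v\sigma_w\rangle .
\end{equation}
They imply that the limit above exists and does not depend on the subgraphs. The measure $\mu_G$ is an extremal Gibbs measure if and only if its tail $\sigma$-field is trivial.

\subsection{Reconstruction and robust reconstruction}

Fix a root $\rho$, and let $|v|$ be the graph distance from $\rho$ to $v$. For $\delta\in[0,1/2)$, obtain $\tau$ from $\sigma$ by flipping each label independently with probability $\delta$.

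\begin{definition}[Information about the root]
For an infinite connected graph, let
\begin{align*}
x&=\lim_{n\to\infty}\E\Big[\E\big(\sigma_\rho\mid\sigma_v:|v|\ge n\big)^2\Big],\\
\tilde x(\delta)&=\lim_{n\to\infty}\E\Big[\E\big(\sigma_\rho\mid\tau_v:|v|\ge n\big)^2\Big],\\
x_{\lin}(\delta)&=1-\lim_{n\to\infty}\inf_a\E\Big(\sigma_\rho-\sum_v a(v)\tau_v\Big)^2 .
\end{align*}
The infimum is over finitely supported real functions on $\{v:|v|\ge n\}$.
\end{definition}

The limits exist by monotonicity. The root can be guessed with probability bounded away from $1/2$ exactly when $x>0$, and from noisy labels exactly when $\tilde x(\delta)>0$. By the Markov property, only the labels with $|v|=n$ matter in the definition of $x$.

\subsection{The double current}

A random current is a random assignment of integers to edges that represents Ising correlations~\cite{GHS,Ai}. We only need the set of edges used by at least one of two independent sourceless currents.

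\begin{definition}[Double current]\label{def:current}
The double current of $G$ is the random set $\omega\subset E$ whose law $\P=\P_G$ satisfies
\begin{equation}\label{eq:void}
\P(\omega\cap F=\varnothing)=\Big\langle\exp\Big(-\sum_{e\in F}J_e\sigma_e\Big)\Big\rangle^2
\qquad\text{for every finite }F\subset E .
\end{equation}
\end{definition}

These probabilities determine the law, and Section~\ref{sec:current} constructs it directly. We write $K_v$ for the vertex set of the cluster of $v$ in $\omega$, and $v\lra S$ if $K_v$ meets $S$.

\subsection{Our results}

Let $\mu_G^S$ be the law of $\sigma_S$, let $G-K$ be $G$ with the vertices of $K$ removed, and let $\chi^2(\nu\|\mu)=\sum_\eta\nu(\eta)^2/\mu(\eta)-1\ge0$.

\begin{theorem}[Information and connectivity]\label{thm:identity}
For every finite graph, every root $\rho$ and every $S\subset V\setminus\{\rho\}$,
\begin{equation}\label{eq:identity}
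\P(\rho\lra S)=\E\big[\E(\sigma_\rho\mid\sigma_S)^2\big]
+\sum_{K:\,K\cap S=\varnothing}\P(K_\rho=K)\,\chi^2\big(\mu_{G-K}^S\,\|\,\mu_G^S\big).
\end{equation}
In particular,
\begin{equation}\label{eq:subadd}
\E\big[\E(\sigma_\rho\mid\sigma_S)^2\big]\le\P(\rho\lra S)\le\sum_{v\in S}\langle\sigma_\rho\sigma_v\rangle^2 .
\end{equation}
\end{theorem}

The outer inequality in~\eqref{eq:subadd} says that $\chi^2$ information is subadditive. It can also be deduced from the correlation inequality of Ding, Song and Sun~\cite{DSS}, by revealing the labels in $S$ one at a time. We need the middle term to reach the critical temperature, and we use the remainder in~\eqref{eq:identity} to prove extremality.

\begin{theorem}[Infinite graphs]\label{thm:chain}
On every infinite connected graph and for every $\delta\in[0,1/2)$,
\[
x_{\lin}(\delta)\le\tilde x(\delta)\le x\le\P(|K_\rho|=\infty).
\]
If the last quantity is zero, then $\mu_G$ is extremal. If the degrees and the couplings are bounded, then $x_{\lin}(\delta)=x_{\lin}(0)$.
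\end{theorem}

Next we turn to transitive graphs, with $J_e=\beta>0$ on every edge. A \emph{$\Gamma$-graph} is an infinite connected graph on which the group $\Gamma$ acts by automorphisms, transitively on vertices and with finite vertex stabilizers. Cayley graphs are examples. So are the regular tessellations of the hyperbolic plane, with their symmetry groups. Define
\[
\lambda(\beta)=\limsup_{n\to\infty}\Big(\sum_{|v|=n}\langle\sigma_\rho\sigma_v\rangle^2\Big)^{1/n}.
\]
On the $(d+1)$-regular tree, $\lambda=d\theta^2$.

\begin{definition}[Acylindrical hyperbolicity~\cite{Os}]\label{def:acyl}
An isometric action of $\Gamma$ on a metric space $X$ is \emph{acylindrical} if for every $\varepsilon$ there are $R$ and $M$ with the following property. Whenever $d(p,q)\ge R$, at most $M$ elements of $\Gamma$ move both $p$ and $q$ by at most $\varepsilon$. The group is \emph{acylindrically hyperbolic} if it has a nonelementary acylindrical action on a geodesic Gromov hyperbolic space.
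\end{definition}

\begin{theorem}[Reconstruction threshold]\label{thm:main}
Let $G$ be a $\Gamma$-graph with $\Gamma$ acylindrically hyperbolic. For every $\beta>0$ and $\delta\in[0,1/2)$, the following are equivalent:
\begin{enumerate}
\item $\lambda(\beta)>1$;
\item $x_{\lin}(\delta)>0$;
\item $\tilde x(\delta)>0$;
\item $x>0$;
\item $\mu_G$ is not extremal;
\item $\P(|K_\rho|=\infty)>0$.
\end{enumerate}
Moreover, there is $\beta_{\KS}\in(0,\infty)$ such that these statements hold exactly when $\beta>\beta_{\KS}$.
\end{theorem}

For other groups we have a statement that omits the case $\lambda=1$. A finitely generated group has \emph{rapid decay} if there is a polynomial $P$ such that convolution by any $a$ supported in the ball of radius $n$ has norm at most $P(n)\|a\|_2$ on $\ell^2(\Gamma)$~\cite{Ha,Jo}. This covers the products of regular trees with $\mathbb Z^k$.

\begin{theorem}\label{thm:rd}
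On any $\Gamma$-graph, $\lambda(\beta)<1$ implies that $\mu_G$ is extremal. If $\Gamma$ has rapid decay, then $\lambda(\beta)>1$ implies that $x_{\lin}(\delta)>0$ for every $\delta<1/2$.
\end{theorem}

The omission is necessary, since $\lambda=1$ throughout the low temperature phase on $\mathbb Z^2$.

\subsection{Block models with ferromagnetic hyperedges}

Fix $r\ge2$, $d>0$ and a function $\psi:\{\pm1\}^r\to(0,\infty)$ that is invariant under permutations of its arguments. Call $\psi$ \emph{ferromagnetic} if $2^{-r}\psi$ is the law of $r$ marked labels in the free Ising model on some finite graph $H$. Let $\theta$ be the correlation between two of these labels. The basic example is $\psi(\sigma)\propto\exp(\beta\sum_{i<j}\sigma_i\sigma_j)$.

In the hypergraph block model, $n$ vertices receive independent uniform labels. Each $r$-set $A$ then becomes a hyperedge independently with probability $d\psi(\sigma_A)/\binom n{r-1}$. \emph{Weak recovery} means finding, from the hypergraph and with high probability, a labeling whose agreement with the truth is bounded away from $1/2$, up to a global flip.

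\begin{theorem}\label{thm:block}
For every $r\ge2$ and every ferromagnetic $\psi$, weak recovery is possible if and only if $(r-1)d\theta^2>1$. When it is possible, it can be done in polynomial time.
\end{theorem}

The algorithm is due to Stephan and Zhu~\cite{SZ}; our contribution is the impossibility. Previous sharp results concern small $r$~\cite{GP,Gu}. Some assumption on $\psi$ is needed for our proof: if $\psi$ depends only on whether all of its arguments agree, then for large $r$ the associated hypertree can be reconstructible below this threshold~\cite{GP}.

\subsection{Outline of the proof}

Section~\ref{sec:current} proves the upper bounds. Take two samples that agree on $S$ and disagree at the root. In an expansion over edges, the two samples disagree on the whole cluster of the root, so this cluster avoids $S$. Outside the cluster they are two independent Ising samples. This produces a square, to which the Cauchy--Schwarz inequality applies.

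Section~\ref{sec:linear} shows that either a linear estimator succeeds, or the two-point function obeys an operator norm bound. Section~\ref{sec:curved} uses negative curvature to turn that bound into a uniform bound on the expected size of $K_\rho$ in a family of shells. An infinite cluster would have to branch, so it cannot obey such a bound. Section~\ref{sec:block} treats block models.

\section{Reconstruction and random currents}\label{sec:current}

\subsection{Construction}

Let $G$ be finite. For $\sigma,\sigma'\in\{\pm1\}^V$, checking the cases $\sigma_e=\sigma'_e$ and $\sigma_e\ne\sigma'_e$ gives
\[
(1+\theta_e\sigma_e)(1+\theta_e\sigma'_e)=(1-\theta_e^2)+2\theta_e(\theta_e+\sigma_e)1\{\sigma_e=\sigma'_e\}.
\]
For $\omega\subset E$, define the signed weight
\[
W(\sigma,\sigma',\omega)=\frac1{Z_G^2}\prod_{e\notin\omega}(1-\theta_e^2)\prod_{e\in\omega}2\theta_e(\theta_e+\sigma_e)1\{\sigma_e=\sigma'_e\}.
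\]
Its sum over $\omega$ is $\mu_G(\sigma)\mu_G(\sigma')$. Put $\xi_v=\sigma_v\sigma'_v$. The indicators say that $\xi$ is constant on each cluster of $\omega$, and $W$ depends on $\xi$ in no other way. Summing over $\sigma$ and $\xi$, we define
\begin{equation}\label{eq:P}
\P(\omega)=\sum_{\sigma,\sigma'}W(\sigma,\sigma',\omega)
=\frac{2^{k(\omega)}}{Z_G^2}\prod_{e\notin\omega}(1-\theta_e^2)\prod_{e\in\omega}2\theta_e\;\sum_\sigma\prod_{e\in\omega}(\theta_e+\sigma_e),
\end{equation}
where $k(\omega)$ is the number of clusters. Every monomial in $\sigma$ has a nonnegative sum. Hence $\P$ is a probability measure.

The properties below are standard~\cite{Ai,ADS}, as is the link between the double current and the product of two Ising samples~\cite{DL}. We include the short proofs. Write $G\setminus F$ for $G$ with the edges in $F$ removed.

\begin{lemma}\label{lem:basic}
On every graph, finite or infinite, the double current exists and has the following properties.
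\begin{enumerate}
\item For finite $F$, its law given $\omega\cap F=\varnothing$ is $\P_{G\setminus F}$.
\item Given the states of all other edges, $e$ belongs to $\omega$ with probability at least $\theta_e^2$.
\item $\P(u\lra v)\le\langle\sigma_u\sigma_v\rangle^2$, with equality if $G$ is finite.
\end{enumerate}
It is invariant under automorphisms that preserve the couplings.
\end{lemma}

\begin{proof}
Suppose first that $G$ is finite. Part 1 is immediate from~\eqref{eq:P}, which also gives
\[
\P(\omega\cap F=\varnothing)=\prod_{e\in F}(1-\theta_e^2)\,\frac{Z_{G\setminus F}^2}{Z_G^2}.
\]
This is~\eqref{eq:void}, because $\sqrt{1-\theta_e^2}/(1+\theta_e\sigma_e)=e^{-J_e\sigma_e}$.

Adding an edge $e$ to $\omega$ lowers $k(\omega)$ by at most one, and it multiplies the last sum in~\eqref{eq:P} by at least $\theta_e$. So it multiplies $\P(\omega)$ by at least $\theta_e^2/(1-\theta_e^2)$, which proves part 2.

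For part 3, sum $\xi_u\xi_vW$ in two ways. Summing over $\omega$ first gives $\langle\sigma_u\sigma_v\rangle^2$. Summing over $\xi$ first gives $\P(u\lra v)$.

If $G$ is infinite, then~\eqref{eq:void} shows that the measures of finite subgraphs converge weakly, and that the limit is invariant. Parts 1 and 2 pass to the limit. Part 3 passes as an inequality, since $\{u\lra v\}$ is an increasing union of cylinder events.
\end{proof}

\subsection{The identity}

Conditioning on a cluster is a classical step in the theory of random currents; see~\cite{AF}. Here we combine it with conditioning on the observed labels.

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
Fix $K\ni\rho$. The event $K_\rho=K$ says that $\omega$ contains no edge from $K$ to its complement, and that $\omega$ connects $K$. On this event $W$ factors over the edges inside $K$, the edges leaving $K$, and the edges of $G-K$.

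The edges leaving $K$ contribute the constant $b(K)=\prod(1-\theta_e^2)$. Inside $K$, the function $\xi$ is constant. Each of its two values gives the same total $I(K)$ when we sum over the spins and edges inside $K$. Summing over the edges of $G-K$ gives $Z_{G-K}^2\,\mu_{G-K}(\sigma)\mu_{G-K}(\sigma')$. Therefore
\[
\P(K_\rho=K)=2b(K)I(K)\,Z_{G-K}^2/Z_G^2 .
\]

Now fix $\eta\in\{\pm1\}^S$, and sum $W$ over the configurations with $\sigma_S=\sigma'_S=\eta$ and $\sigma_\rho\ne\sigma'_\rho$. In each nonzero term, $\xi=-1$ on $K_\rho$ and $\xi=1$ on $S$, so $K_\rho$ avoids $S$. The same factorization gives
\[
\mu_G\otimes\mu_G\big(\sigma_S=\sigma'_S=\eta,\ \sigma_\rho\ne\sigma'_\rho\big)
=\frac12\sum_{K:\,K\cap S=\varnothing}\P(K_\rho=K)\,\mu_{G-K}^S(\eta)^2 .
\]
If $m(\eta)=\E(\sigma_\rho\mid\sigma_S=\eta)$, the left side is $\frac12\mu_G^S(\eta)^2(1-m(\eta)^2)$. Divide by $\frac12\mu_G^S(\eta)$ and sum over $\eta$ to obtain
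\[
1-\E\, m(\sigma_S)^2=\sum_{K:\,K\cap S=\varnothing}\P(K_\rho=K)\Big(1+\chi^2\big(\mu_{G-K}^S\|\mu_G^S\big)\Big).
\]
This is~\eqref{eq:identity}. The first inequality in~\eqref{eq:subadd} follows because $\chi^2\ge0$. The second is a union bound and Lemma~\ref{lem:basic}.
\end{proof}

\subsection{Extremality}

\begin{proposition}\label{prop:extremal}
On an infinite connected graph, $x\le\P(|K_\rho|=\infty)$. If the right side is zero, then the tail $\sigma$-field $\mathcal T$ of $\mu_G$ is trivial.
\end{proposition}

\begin{proof}
Fix a finite set of edges $F$ and a vertex $v$. Let $G'=G\setminus F$, and obtain $G''$ from $G'$ by deleting all edges at $v$. Distances below are measured in $G$. Let $\varepsilon_n$ be the $\P_{G'}$-probability that $K_v$ reaches distance $n\ge1$ from $v$. Let $p=\P_{G'}(K_v=\{v\})$, which is positive by~\eqref{eq:void}.

Take a finite set $S$ of vertices at distance at least $n$ from $v$. Apply~\eqref{eq:identity} to finite subgraphs of $G'$, keep only $K=\{v\}$ in the sum, and pass to the limit. This gives
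\[
\E_{G'}\big[\E_{G'}(\sigma_v\mid\sigma_S)^2\big]+p\,\chi^2\big(\mu_{G''}^S\|\mu_{G'}^S\big)\le\varepsilon_n .
\]
Let $S$ increase to the set of all vertices at distance at least $n$, and then let $n\to\infty$. With $F=\varnothing$ and $v=\rho$, we get the first claim.

Suppose that $K_\rho$ is almost surely finite. By parts 2 and 1 of Lemma~\ref{lem:basic}, all clusters are finite under $\P_G$, and hence under $\P_{G'}$. So $\varepsilon_n\to0$. Since total variation distance is at most $\sqrt{\chi^2}$, we conclude that
\begin{equation}\label{eq:tail}
\E_{G'}(\sigma_v\mid\mathcal T)=0\qquad\text{and}\qquad\mu_{G'}=\mu_{G''}\ \text{ on }\mathcal T .
\end{equation}

Starting from either $G$ or $G\setminus F$, isolate the endpoints of the edges of $F$ one at a time. Both procedures end at the same graph. By~\eqref{eq:tail}, no step changes the measure on $\mathcal T$. Thus $\mu_{G\setminus F}=\mu_G$ on $\mathcal T$.

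The density of $\mu_{G\setminus F}$ with respect to $\mu_G$ is proportional to $h_F=\exp(-\sum_{e\in F}J_e\sigma_e)$. So every $A\in\mathcal T$ satisfies
\[
\E[h_F1_A]=\E[h_F]\,\mu_G(A),\qquad \E[\sigma_vh_F1_A]=0=\E[\sigma_vh_F]\,\mu_G(A).
\]
The functions $h_F$ span all finite products of the variables $\sigma_e$. Since $G$ is connected, the functions $h_F$ and $\sigma_vh_F$ span all functions of finitely many labels. Hence $A$ is independent of every cylinder event, and $\mu_G(A)\in\{0,1\}$.
\end{proof}

\section{Robust reconstruction by linear estimators}\label{sec:linear}

\subsection{Noise does not affect linear estimators}

For finitely supported $a:V\to\mathbb R$, write $\sigma(a)=\sum_va(v)\sigma_v$, and define $\tau(a)$ similarly. Then $\tau(a)/(1-2\delta)$ is $\sigma(a)$ plus a term that is orthogonal to all functions of $\sigma$, and
\begin{equation}\label{eq:noise}
\E\Big(\frac{\tau(a)}{1-2\delta}-\sigma(a)\Big)^2=\frac{4\delta(1-\delta)}{(1-2\delta)^2}\|a\|_2^2 .
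\end{equation}
Let $\mathcal H_n$ be the closed span in $L^2(\mu_G)$ of $\{\sigma_v:|v|\ge n\}$, and let $L$ be the projection of $\sigma_\rho$ onto $\bigcap_n\mathcal H_n$. Then $x_{\lin}(0)=\E L^2$.

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Conditional expectation is the best estimator in $L^2$, so $x_{\lin}(\delta)\le\tilde x(\delta)$. Adding noise cannot help, so $\tilde x(\delta)\le x$. Proposition~\ref{prop:extremal} gives the last inequality and the extremality. The orthogonality above gives $x_{\lin}(\delta)\le x_{\lin}(0)$.

Suppose now that the degrees are at most $D$ and the couplings are at most $J$. The support of any $a$ contains an independent set $I$ with $\sum_{v\in I}a(v)^2\ge\|a\|_2^2/(D+1)$. Given the labels outside $I$, the labels in $I$ are independent, with variances at least $\cosh^{-2}(DJ)$. Hence $\E\sigma(a)^2\ge c\|a\|_2^2$ for a constant $c>0$.

Choose functions $a_k$ with disjoint finite supports, contained in $\{|v|\ge k\}$, such that $\sigma(a_k)\to L$. By the last bound, $\|a_k\|_2$ is bounded. The average $\bar a_m$ of $a_{m+1},\dots,a_{2m}$ therefore satisfies $\sigma(\bar a_m)\to L$ and $\|\bar a_m\|_2\to0$. By~\eqref{eq:noise}, $\tau(\bar a_m)/(1-2\delta)\to L$ in $L^2$. So $x_{\lin}(\delta)\ge\E L^2$.
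\end{proof}

\subsection{A spectral criterion}

From now until Section~\ref{sec:block}, $G$ is a $\Gamma$-graph with constant coupling. Put
\[
C(g)=\langle\sigma_\rho\sigma_{g\rho}\rangle,\qquad g\in\Gamma .
\]
By~\eqref{eq:griffiths}, $C(gh)\ge C(g)C(h)$ and $C(g)\ge(\tanh\beta)^{|g\rho|}>0$.

For finitely supported $a:\Gamma\to\mathbb R$, let $\langle a,C\rangle=\sum_ga(g)C(g)$. Let $\|a\|_{\op}$ be the norm of the operator $(R_af)(z)=\sum_ga(g)f(zg)$ on $\ell^2(\Gamma)$. Note that $R_{a*b}=R_aR_b$ and $\|a\|_2\le\|a\|_{\op}\le\|a\|_1$. If $a\ge0$, then
\begin{equation}\label{eq:power}
\langle a,C\rangle^k\le\langle a^{*k},C\rangle .
\end{equation}

\begin{definition}
We call $C$ \emph{tempered} if $\langle a,C\rangle\le\|a\|_{\op}$ for every finitely supported $a\ge0$.
\end{definition}

Conditions of this kind are the standard spectral obstruction to being a factor of an i.i.d.\ process~\cite{BV}. We use the failure of the condition to build an estimator.

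\begin{lemma}\label{lem:spectral}
If $C$ is not tempered, then $\lambda>1$ and $x_{\lin}(0)>0$.
\end{lemma}

\begin{proof}
Take $a\ge0$ with $\langle a,C\rangle>\|a\|_{\op}$, supported on $\{g:|g\rho|\le R\}$. By~\eqref{eq:power} and Cauchy--Schwarz,
\[
\langle a,C\rangle^k\le\|a\|_{\op}^k\Big(\sum_{g:\,|g\rho|\le Rk}C(g)^2\Big)^{1/2}.
\]
So the sum grows exponentially in $k$. Since the stabilizer of $\rho$ is finite, $\lambda>1$.

Let $\pi$ be the action of $\Gamma$ by isometries of $L^2(\mu_G)$, so that $\pi(g)\sigma_v=\sigma_{gv}$. Extend it linearly to finitely supported functions on $\Gamma$. Let $\check a(g)=a(g^{-1})$ and $b=\check a*a$. The operator $B=\pi(b)=\pi(a)^*\pi(a)$ is self-adjoint, with spectrum in $[0,\|a\|_1^2]$, and
\[
\E[\sigma_\rho\,B\sigma_\rho]=\E(\pi(a)\sigma_\rho)^2\ge\langle a,C\rangle^2>\|a\|_{\op}^2 .
\]
Thus the spectral measure of $B$ at $\sigma_\rho$ has mass above $\|a\|_{\op}^2$. Let $\phi(t)=\max(t-\|a\|_{\op}^2,0)$ and $L'=\phi(B)\sigma_\rho$. Then $\E[\sigma_\rho L']>0$.

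Take polynomials $p_k\to\phi$ uniformly on $[0,\|a\|_1^2]$, and let $a_k=p_k(b)$, with products taken by convolution. Then $\pi(a_k)\sigma_\rho\to L'$. The spectrum of $R_b$ lies in $[0,\|a\|_{\op}^2]$, where $\phi$ vanishes. Hence $\|a_k\|_2\le\|a_k\|_{\op}\to0$. In particular, the contribution of any fixed finite set of vertices to $\pi(a_k)\sigma_\rho$ tends to zero. So $L'\in\mathcal H_n$ for every $n$, and the projection $L$ is nonzero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rd}]
If $\lambda<1$, then Lemma~\ref{lem:basic} gives $\P(|K_\rho|=\infty)\le\sum_{|v|=n}\langle\sigma_\rho\sigma_v\rangle^2\to0$. Now apply Theorem~\ref{thm:chain}.

Suppose that $\Gamma$ has rapid decay and $C$ is tempered. Let $a$ be the restriction of $C$ to $\{g:|g\rho|=n\}$, whose elements have word length $O(n)$. Then $\|a\|_2^2=\langle a,C\rangle\le\|a\|_{\op}$, which is at most a polynomial in $n$ times $\|a\|_2$. So $\lambda\le1$. Therefore $\lambda>1$ implies that $C$ is not tempered, and we conclude by Lemma~\ref{lem:spectral} and Theorem~\ref{thm:chain}.
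\end{proof}

\section{Negatively curved groups}\label{sec:curved}

Let $\Gamma$ act on $X$ as in Definition~\ref{def:acyl}. Fix $o\in X$, and write
\[
\|g\|=d(o,go),\qquad A_n=\{g\in\Gamma:n\le\|g\|<n+1\}.
\]
The shells $A_n$ may be infinite. The Gromov product is $(p|q)_w=\frac12(d(w,p)+d(w,q)-d(p,q))$. For some $\kappa\ge0$ and all points of $X$,
\begin{equation}\label{eq:hyp}
(p|q)_w\ge\min\{(p|y)_w,(y|q)_w\}-\kappa,\qquad (p|y)_q+(q|y)_p=d(p,q).
\end{equation}
The first relation is hyperbolicity and the second is an identity.

By~\cite[Theorem 1.1]{Os}, $\Gamma$ contains three independent loxodromic elements $f_1,f_2,f_3$. So $\|f_i^N\|\to\infty$ as $N\to\infty$, and there is $D_0$ with
\begin{equation}\label{eq:indep}
(f_i^{N}o|f_j^{N}o)_o\le D_0,\qquad(f_i^{-N}o|f_j^{-N}o)_o\le D_0\qquad(i\ne j,\ N\ge0).
\end{equation}
Large powers of two such elements generate a free group, so $G$ has exponential volume growth.

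\subsection{Convolution powers on a shell}

The next proposition says that, after multiplication by one of three fixed elements, a shell behaves like a set of free generators. It is in the spirit of Haagerup's inequality~\cite{Ha}, and of the spectral radius estimates of Gerasimova and Osin~\cite{GO}. Bounded connecting elements are used in a similar way for random walks in~\cite{Go}, and operator norms are central to the study of percolation on hyperbolic graphs in~\cite{Hu}. What matters here is that neither $M$ nor the $t_i$ depend on the shell.

\begin{proposition}\label{prop:free}
There are constants $M,n_0$ and elements $t_1,t_2,t_3\in\Gamma$ with the following property. For $n\ge n_0$, the shell $A_n$ is a union of sets $A_{n,1},A_{n,2},A_{n,3}$ such that every finitely supported $w\ge0$ on $A_{n,i}$ satisfies
\[
\limsup_{k\to\infty}\big\|(w*1_{t_i})^{*k}\big\|_{\op}^{1/k}\le\sqrt M\,\|w\|_2 .
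\]
\end{proposition}

\begin{proof}
Set
\[
D=D_0+2\kappa,\qquad\varepsilon_1=2+2D+2\kappa,\qquad\varepsilon=3\varepsilon_1+2D+2\kappa .
\]
Let $R$ and $M\ge1$ be the acylindricity constants for $\varepsilon$. Choose $N$ so that each $t_i=f_i^N$ has $\|t_i\|>\max(R,2D)$. Let $n_0>2D$ be an integer.

By~\eqref{eq:hyp} and~\eqref{eq:indep}, for each $g$ at most one $i$ has $(g^{-1}o|t_io)_o>D_0+\kappa$. Likewise at most one $i$ has $(go|t_i^{-1}o)_o>D_0+\kappa$. So $A_n$ is covered by the sets
\[
A_{n,i}=\{g\in A_n:(g^{-1}o|t_io)_o\le D_0+\kappa,\ (go|t_i^{-1}o)_o\le D_0+\kappa\}.
\]
Fix $n\ge n_0$, $i$ and $w\ne0$, and write $t=t_i$.

\smallskip\noindent\emph{Step 1: paths go in and then out.} Call a step from $p$ to $q$ in $X$ \emph{inward} if $(o|p)_q\le D$, and \emph{outward} if $(o|q)_p\le D$. Reversing an outward step gives an inward step. By~\eqref{eq:hyp}, a step of length more than $2D$ cannot be both.

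Consider a path
\[
zo,\quad zg_1o,\quad zg_1to,\quad zg_1tg_2o,\quad\dots\qquad(z\in\Gamma,\ g_j\in A_{n,i}).
\]
All of its steps are longer than $2D$. Any three consecutive points $p,q,p'$ have $(p|p')_q\le D_0+\kappa$, by the definition of $A_{n,i}$. Hence $\min\{(o|p)_q,(o|p')_q\}\le D$. That is, either the step into $q$ is inward or the step out of $q$ is outward. It follows that once a step fails to be inward, all later steps are outward.

\smallskip\noindent\emph{Step 2: there are few ways to go in.} We claim that for $z\in\Gamma$ and $s\in\{t,t^{-1}\}$, at most $M$ elements $g\in A_n$ make both steps $zo\to zgo\to zgso$ inward.

Let $g,g'$ be two such elements. Put $p=zgo$, $q=zgso$, $p'=zg'o$, $q'=zg'so$ and $\ell=\|s\|$. The first steps are inward, so $(p|o)_{zo}$ and $(p'|o)_{zo}$ are at least $n-D$. Thus $(p|p')_{zo}\ge n-D-\kappa$, and
\[
d(p,p')\le2(n+1)-2(n-D-\kappa)=\varepsilon_1 .
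\]
The second steps are inward, so $(q|o)_p$ and $(q'|o)_{p'}$ are at least $\ell-D$. Moving the base point from $p'$ to $p$ changes a Gromov product by at most $\varepsilon_1$. Thus $(q|q')_p\ge\ell-D-\varepsilon_1-\kappa$, and
\[
d(q,q')\le2\ell+\varepsilon_1-2(\ell-D-\varepsilon_1-\kappa)=\varepsilon .
\]
So $g^{-1}g'$ moves both $o$ and $so$ by at most $\varepsilon$. Since $\ell\ge R$, acylindricity proves the claim.

\smallskip\noindent\emph{Step 3: the norm bound.} Let $U$ and $T$ be the matrices indexed by $\Gamma$ with $U(z,zg)=w(g)$ and $T(z,zt)=1$, and all other entries zero. We must bound $\|(UT)^k\|$. Obtain $U_{\rm in}$ from $U$ by keeping only the entries $(z,z')$ for which $zo\to z'o$ is inward. Define $U_{\rm out}$, $T_{\rm in}$ and $T_{\rm out}$ similarly.

The matrix $Q=U_{\rm in}T_{\rm in}$ has at most $M$ nonzero entries in each row, by Step 2. Each of its columns has $\ell^2$ norm at most $\|w\|_2$. Hence
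\[
\|Qf\|_2^2\le M\sum_{z,z'}Q(z,z')^2f(z')^2\le M\|w\|_2^2\|f\|_2^2 .
\]
So $\|U_{\rm in}T_{\rm in}\|\le r$, where $r=\sqrt M\|w\|_2$. The same argument applies to the transpose of $T_{\rm out}U_{\rm out}$, by Step 2 with $s=t^{-1}$ and the fact that $A_n^{-1}=A_n$. So $\|T_{\rm out}U_{\rm out}\|\le r$.

By Step 1, we have the entrywise inequality
\[
(UT)^k\le\sum_{j=0}^{k-1}(U_{\rm in}T_{\rm in})^j\,UT\,(U_{\rm out}T_{\rm out})^{k-1-j}.
\]
For $m\ge1$, write $(U_{\rm out}T_{\rm out})^m=U_{\rm out}(T_{\rm out}U_{\rm out})^{m-1}T_{\rm out}$. All the matrices are nonnegative, and $\|U\|\le\|w\|_1$. With $b=\max(1,\|w\|_1/r)$, we obtain $\|(UT)^k\|\le kb^2r^k$. This proves the proposition.
\end{proof}

\begin{lemma}\label{lem:shell}
If $C$ is tempered, then $\sup_{n\ge0}\sum_{g\in A_n}C(g)^2<\infty$.
\end{lemma}

\begin{proof}
Let $n\ge n_0$, let $w$ be the restriction of $C$ to a finite subset of $A_{n,i}$, and put $a=w*1_{t_i}$. By~\eqref{eq:power} and temperedness, $\langle a,C\rangle^k\le\|a^{*k}\|_{\op}$ for every $k$. Proposition~\ref{prop:free} now gives
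\[
C(t_i)\|w\|_2^2\le\langle a,C\rangle\le\sqrt M\,\|w\|_2 .
\]
Therefore $\sum_{g\in A_n}C(g)^2\le M\sum_iC(t_i)^{-2}$.

For the remaining shells, fix $u$ with $\|u\|\ge2n_0$. The map $g\mapsto gu$ injects $\{\|g\|<n_0\}$ into finitely many shells of index at least $n_0$. Since $C(g)\le C(gu)/C(u)$, the sum over $\{\|g\|<n_0\}$ is finite too.
\end{proof}

\subsection{No infinite clusters}

We now use standard arguments about the ends of invariant percolation clusters~\cite{LS,LP}. We need the mass transport principle, which holds because $\Gamma$ acts transitively with finite stabilizers~\cite[Chapter 8]{LP}. It has the following consequence: there is no $\Gamma$-equivariant measurable rule that, with positive probability, selects a finite nonempty subset of an infinite cluster.

\begin{lemma}\label{lem:noperc}
If $\sup_n\sum_{g\in A_n}C(g)^2<\infty$, then $\lambda\le1$ and $\P(|K_\rho|=\infty)=0$.
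\end{lemma}

\begin{proof}
For each vertex $v$, choose $g_v\in\Gamma$ with $g_v\rho=v$, taking $g_\rho=1$. Put $h(v)=\|g_v\|$. Only finitely many $s\in\Gamma$ have $|s\rho|\le1$. So there is an integer $\Lambda\ge1$ with $|h(u)-h(v)|\le\Lambda$ for all neighbors $u,v$. By assumption, there is $M_1$ such that
\begin{equation}\label{eq:shell}
\sum_{v:\,n\le h(v)<n+\Lambda}\langle\sigma_\rho\sigma_v\rangle^2\le M_1\qquad\text{for all integers }n\ge0 .
\end{equation}
Since $h(v)\le\Lambda|v|$, we get $\sum_{|v|\le n}\langle\sigma_\rho\sigma_v\rangle^2\le M_1(n+1)$. Hence $\lambda\le1$.

Suppose that, with positive probability, $\omega$ has exactly one or two infinite clusters. Let $p>0$ be the probability that this happens and $K_\rho$ is infinite. Let $B$ be the ball of radius $n$ around $\rho$. If $N$ vertices of $B$ lie in at most two clusters, then at least $N^2/2$ ordered pairs in $B$ are connected. Invariance, Jensen's inequality and Lemma~\ref{lem:basic} give
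\[
\tfrac12p^2|B|^2\le\sum_{u,v\in B}\langle\sigma_u\sigma_v\rangle^2\le|B|\,M_1(2n+1).
\]
This contradicts exponential growth.

Suppose next that, with positive probability, there are at least three infinite clusters. Then some fixed ball meets three of them with positive probability. By part 2 of Lemma~\ref{lem:basic}, we may open all the edges in that ball. So with positive probability some cluster has at least three ends.

Almost surely, no cluster has a finite number $k\ge3$ of ends. Indeed, call a vertex of such a cluster an \emph{$m$-center} if removing the ball of radius $m$ around it, in the metric of the cluster, leaves $k$ infinite components. There are $m$-centers for large $m$. Two $m$-centers with disjoint balls would give at least $2k-2>k$ ends, so there are only finitely many. Taking the least possible $m$ selects a finite nonempty subset of the cluster, which mass transport forbids.

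Thus, with positive probability, $K_\rho$ has infinitely many ends. On this event it contains any finite number of disjoint infinite self-avoiding paths. By~\eqref{eq:shell}, $K_\rho$ almost surely has only finitely many vertices on which $h$ is below any given level. So $h\to\infty$ along each of these paths, in steps of size at most $\Lambda$. Each path therefore meets $\{n\le h<n+\Lambda\}$ for all large $n$. It follows that
\[
\big|K_\rho\cap\{n\le h<n+\Lambda\}\big|\to\infty
\]
with positive probability. But the expectation of this quantity is at most $M_1$, by~\eqref{eq:shell} and Lemma~\ref{lem:basic}. This contradicts Fatou's lemma.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $C$ is not tempered. Lemma~\ref{lem:spectral} gives statement 1 and $x_{\lin}(0)>0$. Theorem~\ref{thm:chain} then gives statements 2, 3, 4 and 6. Statement 5 follows from statement 4, because $\E(\sigma_\rho\mid\mathcal T)$ has mean zero and second moment $x$.

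Suppose that $C$ is tempered. By Lemmas~\ref{lem:shell} and~\ref{lem:noperc}, statements 1 and 6 fail. By Theorem~\ref{thm:chain}, so do statements 2 to 5. This proves the equivalence, and it shows that all six statements are equivalent to $C$ not being tempered.

For each $g$, the function $\beta\mapsto C(g)$ is a supremum of continuous nondecreasing functions. So it is nondecreasing and left continuous. The set of $\beta$ for which $C$ is tempered is therefore closed under decreasing $\beta$ and under increasing limits.

Let $\Delta$ be the degree of $G$, and let $\theta=\tanh\beta$. The high temperature expansion bounds $\langle\sigma_\rho\sigma_v\rangle$ by the sum of $\theta^{\text{length}}$ over self-avoiding paths from $\rho$ to $v$. So $\lambda<1$ when $\Delta\theta<1$. On the other hand, $\langle\sigma_\rho\sigma_v\rangle\ge\theta^{|v|}$ and $G$ has exponential growth, so $\lambda>1$ for large $\beta$. The set of tempered $\beta$ is thus an interval $(0,\beta_{\KS}]$ with $0<\beta_{\KS}<\infty$.
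\end{proof}

\section{From graphs to block models}\label{sec:block}

The neighborhood of a vertex in the hypergraph block model converges to the following labeled hypertree. The root has a uniform label. Each vertex independently has a Poisson number of hyperedges below it, with mean $d$, and each of these contains $r-1$ new vertices. The labels of the new vertices have the law $2^{-r}\psi$, conditioned on the label of the parent.

We use two published results. Both apply to hypergraph block models in which the expected degree does not depend on the label. This holds here because $\psi$ is invariant under a global flip.
\begin{itemize}
\item Gu and Polyanskiy~\cite{GP} proved the following. If the posterior of the root label, given the hypertree and the labels at depth $k$, tends to the uniform law in probability as $k\to\infty$, then weak recovery is impossible.
\item Stephan and Zhu~\cite{SZ} proved that if $(r-1)d\theta^2>1$, then a nonbacktracking spectral algorithm achieves weak recovery in polynomial time.
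\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
It suffices to check the hypothesis of the first result when $(r-1)d\theta^2\le1$. Condition on the first $k$ levels of the hypertree. Replace each hyperedge by a copy of $H$, identifying its vertices with the marked vertices of $H$. Call the resulting finite graph $G_k$.

The copies of $H$ are glued at single vertices in a tree pattern, and each label in $H$ is uniform. So the labels of the hypertree are a marginal of $\mu_{G_k}$. For the same reason, the variables $\sigma_e$ in different copies are independent. By~\eqref{eq:void}, the double current of $G_k$ consists of independent double currents in the copies.

Within one copy, the parent is joined to each of its $r-1$ children with probability $\theta^2$, by Lemma~\ref{lem:basic}. Now average over the hypertree. The vertices of the hypertree that are joined to the root form the first $k$ generations of a Galton--Watson process with mean offspring $(r-1)d\theta^2\le1$. Each individual has no children with probability at least $e^{-d}$, so this process dies out.

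By Theorem~\ref{thm:identity}, the mean square of the posterior expectation of the root label is at most the probability of surviving $k$ generations. This tends to zero.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AB} E. Abbe and E. Boix-Adser\`a. An information-percolation bound for spin synchronization on general graphs. \emph{Ann. Appl. Probab.} 30 (2020).

\bibitem{Ai} M. Aizenman. Geometric analysis of $\varphi^4$ fields and Ising models. \emph{Comm. Math. Phys.} 86 (1982).

\bibitem{ADS} M. Aizenman, H. Duminil-Copin and V. Sidoravicius. Random currents and continuity of Ising model's spontaneous magnetization. \emph{Comm. Math. Phys.} 334 (2015).

\bibitem{AF} M. Aizenman and R. Fern\'andez. On the critical behavior of the magnetization in high-dimensional Ising models. \emph{J. Stat. Phys.} 44 (1986).

\bibitem{BV} \'A. Backhausz and B. Vir\'ag. Spectral measures of factor of i.i.d.\ processes on vertex-transitive graphs. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 53 (2017).

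\bibitem{BRZ} P. M. Bleher, J. Ruiz and V. A. Zagrebnov. On the purity of the limiting Gibbs state for the Ising model on the Bethe lattice. \emph{J. Stat. Phys.} 79 (1995).

\bibitem{DSS} J. Ding, J. Song and R. Sun. A new correlation inequality for Ising models with external fields. \emph{Probab. Theory Related Fields} 186 (2023).

\bibitem{DL} H. Duminil-Copin and M. Lis. On the double random current nesting field. \emph{Probab. Theory Related Fields} 175 (2019).

\bibitem{EKPS} W. Evans, C. Kenyon, Y. Peres and L. J. Schulman. Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.} 10 (2000).

\bibitem{GO} M. Gerasimova and D. Osin. On invertible elements in reduced $C^*$-algebras of acylindrically hyperbolic groups. \emph{J. Funct. Anal.} 279 (2020).

\bibitem{Go} S. Gou\"ezel. Local limit theorem for symmetric random walks in Gromov-hyperbolic groups. \emph{J. Amer. Math. Soc.} 27 (2014).

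\bibitem{GHS} R. B. Griffiths, C. A. Hurst and S. Sherman. Concavity of magnetization of an Ising ferromagnet in a positive external field. \emph{J. Math. Phys.} 11 (1970).

\bibitem{Gu} Y. Gu. Exact reconstruction thresholds on hypertrees over a symmetric binary alphabet. arXiv:2606.21699 (2026).

\bibitem{GP} Y. Gu and Y. Polyanskiy. Weak recovery threshold for the hypergraph stochastic block model. \emph{Proceedings of COLT} (2023).

\bibitem{Ha} U. Haagerup. An example of a nonnuclear $C^*$-algebra which has the metric approximation property. \emph{Invent. Math.} 50 (1979).

\bibitem{Hu} T. Hutchcroft. Percolation on hyperbolic graphs. \emph{Geom. Funct. Anal.} 29 (2019).

\bibitem{Io} D. Ioffe. Extremality of the disordered state for the Ising model on general trees. In \emph{Trees}, Progr. Probab. 40, Birkh\"auser (1996).

\bibitem{JM} S. Janson and E. Mossel. Robust reconstruction on trees is determined by the second eigenvalue. \emph{Ann. Probab.} 32 (2004).

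\bibitem{Jo} P. Jolissaint. Rapidly decreasing functions in reduced $C^*$-algebras of groups. \emph{Trans. Amer. Math. Soc.} 317 (1990).

\bibitem{KS} H. Kesten and B. P. Stigum. Additional limit theorems for indecomposable multidimensional Galton--Watson processes. \emph{Ann. Math. Statist.} 37 (1966).

\bibitem{LP} R. Lyons and Y. Peres. \emph{Probability on Trees and Networks}. Cambridge University Press (2016).

\bibitem{LS} R. Lyons and O. Schramm. Indistinguishability of percolation clusters. \emph{Ann. Probab.} 27 (1999).

\bibitem{MNS} E. Mossel, J. Neeman and A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. \emph{Ann. Appl. Probab.} 26 (2016).

\bibitem{NW} C. M. Newman and C. C. Wu. Markov fields on branching planes. \emph{Probab. Theory Related Fields} 85 (1990).

\bibitem{Os} D. Osin. Acylindrically hyperbolic groups. \emph{Trans. Amer. Math. Soc.} 368 (2016).

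\bibitem{PP} R. Pemantle and Y. Peres. The critical Ising model on trees, concave recursions and nonlinear capacity. \emph{Ann. Probab.} 38 (2010).

\bibitem{PW} Y. Polyanskiy and Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. \emph{Math. Stat. Learn.} 2 (2020).

\bibitem{Ra} A. Raoufi. Translation-invariant Gibbs states of the Ising model: general setting. \emph{Ann. Probab.} 48 (2020).

\bibitem{SS} C. M. Series and Ya. G. Sinai. Ising models on the Lobachevsky plane. \emph{Comm. Math. Phys.} 128 (1990).

\bibitem{SZ} L. Stephan and Y. Zhu. Sparse random hypergraphs: non-backtracking spectra and community detection. \emph{Inf. Inference} 13 (2024).

\bibitem{Wu} C. C. Wu. Ising models on hyperbolic graphs II. \emph{J. Stat. Phys.} 100 (2000).

\bibitem{YP} Q. Yu and Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. \emph{IEEE Trans. Inform. Theory} 70 (2024).

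\end{thebibliography}

\end{document}
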